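# Computability of Post-Impact Velocity Sets for Simultaneous, Inelastic, Frictional Impacts

Claude

*Autonomous unpublished manuscript*

## Abstract

When several contacts of a robot collide at once, the result depends on an ordering of impulses that is rarely known. The set-valued model of Halm and Posa allows every ordering. We study whether its set of outcomes can be computed to a prescribed accuracy. For every system with a pointed friction cone, we construct convergent outer approximations. We then add two hypotheses: no impact can begin without a collision, and some velocity separates all contacts without slip. Under these, the outcome set is computable with certified Hausdorff error for almost every pre-impact velocity. For a fixed planar system, the running time at almost every velocity is polynomial in the inverse error. An explicit bound on friction removes the exceptional velocities and makes the outcome set Lipschitz. Finally, we show that neither hypothesis can be dropped, and that "almost every" cannot be replaced by "every". In each case we give a planar system, specified by a rational mass matrix and contact Jacobians, for which approximating the outcomes of one impact would solve the halting problem.

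## 1 Introduction

A foot landing flat and a part meeting a fixture both load several contacts within one very short interval. The resulting motion depends on how the impulses overlap, which a rigid-body model does not resolve. Building on Routh (1891) and Posa et al. (2016), Halm and Posa (2019, 2021) therefore let the contacts accumulate impulse at arbitrary relative rates. Their model predicts a set of post-impact velocities, against which a controller can be verified.

This is useful only if the set can be found. Halm and Posa, citing Stewart (2000), identify computing all outcomes of a simultaneous impact as a longstanding problem. They discretize their model with linear complementarity problems (LCPs). Under a uniqueness assumption, they prove that random sampling eventually covers the outcomes of the discrete scheme at a fixed step size. They do not prove that these outcomes approach those of the model, and they leave open how much computation a given accuracy requires.

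General theory gives only part of an answer. Reachable sets of upper semi-continuous systems can typically be approximated from outside, but need not be approximable from inside (Collins, 2006). Computability is restored by assuming robustness (Asarin and Bouajjani, 2001; Bournez et al., 2010), but robustness of the impact model is exactly what is unknown.

In the other direction, frictional contact problems can be NP-hard (Baraff, 1991), and frictional mechanisms moving over time can simulate Turing machines (Reif and Sun, 2003). Reachability is also undecidable for several classes of constant-rate hybrid systems (Asarin et al., 1995; Brihaye et al., 2011; Krishna et al., 2017). A single impact is much more constrained than these systems. Its configuration is frozen, its inertia is symmetric, it dissipates energy, and it has no discrete state.

We prove both a positive result and matching impossibility results.

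- In Section 3, we show that robustness holds automatically at almost every velocity when the contacts can separate without slip (Theorem 1). With an additional explicit friction bound it holds everywhere, and the outcome set is Lipschitz (Theorem 2).
- In Section 4, we give an algorithm with a certified error bound (Theorem 3). If the contacts can separate without slip and there is no impact without collision, it computes the outcome set at almost every velocity (Theorem 4). For planar systems, the LCP scheme converges at the same velocities (Corollary 1).
- In Section 5, we show that one impact can encode any effectively closed subset of a cube (Theorem 5). Consequently, none of the three restrictions in Theorem 4 can be removed (Corollary 2).

Proofs are given in the appendices.

## 2 Background

### 2.1 Mathematical Foundations

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, $B$ for the closed unit ball, and $d_H$ for Hausdorff distance. Statements about derivatives hold almost everywhere (a.e.).

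We often use two facts about a Lipschitz function $z$. First, $\dot z=0$ a.e. on each level set. Second, if $z(0)\le c$ and $\dot z\le0$ a.e. on $\{z>c\}$, then $z\le c$ throughout. We call the second fact the *barrier principle*.

Consider a differential inclusion whose right-hand side is bounded, has non-empty compact convex values, and is measurable in time and upper semi-continuous in the state. Its initial value problems have solutions (Deimling, 1992). If it is autonomous, uniform limits of solutions are solutions (Aubin and Cellina, 1984).

A compact set is *computable from $v_0$* if an algorithm that reads the binary digits of $v_0$ returns, for each rational $\varepsilon>0$, a finite rational set within Hausdorff distance $\varepsilon$ of it. A set is *effectively closed* if its complement is the union of a computable sequence of rational open balls. In statements about algorithms, system parameters are rational.

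### 2.2 The Simultaneous Impact Model

Fix a configuration with $m$ active contacts, and choose velocity coordinates $v\in\mathbb R^n$ in which the mass matrix is the identity. Contact $i$ has normal velocity $N_i\cdot v$. Let $T_i$ be its tangential Jacobian multiplied by its friction coefficient. The system is *planar* if each $T_i$ has one row.

Let $\operatorname{Unit}(z)=\{z/|z|\}$ for $z\ne0$, and let $\operatorname{Unit}(0)$ be the unit ball. Define
$$F_i(v)=N_i-T_i^T\operatorname{Unit}(T_iv),\qquad \varphi_i(v)=|T_iv|-N_i\cdot v .$$
For $f\in F_i(0)$,
$$f\cdot v\ge-\varphi_i(v),\quad\text{with equality exactly when } f\in F_i(v). \tag{1}$$
Consequently,
$$(f-f')\cdot(v-v')\le0\quad\text{for } f\in F_i(v),\ f'\in F_i(v'). \tag{2}$$

**Definition 1.** A *path* is a Lipschitz pair $(x(s),v(s))$ on a compact interval, with normal impulses $x\in\mathbb R^m$, such that
$$x(0)=0,\qquad \dot x\ge0,\qquad \dot v\in\sum_i\dot x_iF_i(v).$$
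It is *$\tau$-admissible* if $\dot x_i=0$ wherever $N_i\cdot v>\tau$, and *admissible* if it is $0$-admissible. Contact $i$ *fires* where $\dot x_i>0$.

Paths can be reparameterized by their total impulse $|x|_1$. Admissible paths are then the impact trajectories of Halm and Posa.

Let $\mathcal C=\{v:N_i\cdot v\ge0\ \forall i\}$ be the cone of non-colliding velocities. The *outcome set* $\mathcal O(v_0)$ consists of the endpoints in $\mathcal C$ of admissible paths from $v_0$.

An admissible path that starts in $\mathcal C$ and has non-zero impulse is an *impact without collision* (IWC). This is the impulsive form of Painlevé's paradox (Stewart, 2000; Várkonyi, 2016). The impact law of Halm and Posa stops at the first entry into $\mathcal C$, while their continuous-time model may continue. Without IWCs the two conventions agree. Our impossibility results hold under both.

As they do, we assume throughout that the friction cone is *pointed*: some unit vector $d$ has $d\cdot f>0$ for all $i$ and all $f\in F_i(0)$. A stronger property will be important.

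**Definition 2.** A *lift-off direction* is a unit vector $d$ with $T_id=0$ and $N_i\cdot d>0$ for all $i$.

One exists whenever the contact Jacobian has full row rank. One also exists for a free body touching a single plane at any number of points. A planar box touching both a floor and a wall need not have one.

Rescaling $(N_i,T_i)$ changes only the unit of $x_i$. We scale so that $d\cdot f\ge1$ on each $F_i(0)$. When a lift-off direction is assumed, we take it as $d$ and scale so that $N_i\cdot d=1$. We fix a rational $L\ge\max_i(|N_i|+\|T_i\|)$, so $L\geq 1$.

Since $\mathcal O(cv_0)=c\,\mathcal O(v_0)$ for $c>0$, we take $|v_0|\le1$ when approximating outcomes. By (1), $|v|$ does not increase along an admissible path. Hence
$$|x|_1\le d\cdot(v-v_0)\le2|v_0|. \tag{3}$$
The inclusion has solutions while $v\notin\mathcal C$ (Halm and Posa, 2021). By (3), every admissible path therefore extends to one that ends in $\mathcal C$.

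## 3 Regularity of the Outcome Set

Let $\mathcal R_\tau(v_0)$ be the set of endpoints of $\tau$-admissible paths from $v_0$ with total impulse at most $4$. These sets increase with $\tau$. By (3), $\mathcal O(v_0)=\mathcal R_0(v_0)\cap\mathcal C$ when $|v_0|\le2$.

**Lemma 1** (Closure (Appendix A.1)). *Take $\tau_j$-admissible paths on a common interval, with $|\dot x|_1\le1$, convergent initial velocities, and $\tau_j\to\tau$. A subsequence converges uniformly to a $\tau$-admissible path.*

An approximation of $\mathcal O(v_0)$ must tolerate small errors in deciding when the impact has ended and which contacts may fire. We treat these in turn.

### 3.1 Small Collisions

Define
$$\omega(a)=\sup\{|w-v| : |v|\le1,\ \min_iN_i\cdot v\ge-a,\ w\in\mathcal R_0(v)\}.$$

**Lemma 2** (Small Collisions (Appendix A.2)). *If there is no IWC, then $\omega(a)\to0$ as $a\downarrow0$. If the system is also planar, then $\omega(a)\le Ca$ for some constant $C$.*

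### 3.2 Generic Regularity

Let $\Delta(v_0,\tau)=d_H(\mathcal R_\tau(v_0),\mathcal R_{-\tau}(v_0))$. We call $v_0$ *regular* if $\Delta(v_0,\tau)\to0$ as $\tau\downarrow0$.

Translation along a lift-off direction leaves friction unchanged and shifts all normal velocities equally. Thus
$$\mathcal R_\tau(w-\theta d)=\mathcal R_{\tau+\theta}(w)-\theta d. \tag{4}$$
Along each line parallel to $d$, the reachable sets are therefore translates of one increasing family. Such a family has few large jumps.

**Theorem 1** (Generic Regularity (Appendix A.3)). *Suppose there is a lift-off direction $d$. Each line parallel to $d$ contains at most countably many irregular velocities. For $v_0$ uniformly distributed in $B$, $\tau>0$, and $0<\varepsilon\le1$,*
$$\Pr\big(\Delta(v_0,\tau)>\varepsilon\big)\le n\tau(9L/\varepsilon)^n .$$

### 3.3 Lipschitz Dependence

Some important velocities, such as those with a stance foot at rest, lie in a null set. We therefore also give a condition that covers every velocity. Let
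$$\beta=\max_i\max_{f\in F_i(0)}\ \max_{|e|\le1,\ N_i\cdot e\le0}f\cdot e,\qquad 
\gamma=\max_i\max_{|e|\le1,\ N_i\cdot e\le0}d\cdot e .$$

**Theorem 2** (Lipschitz Dependence (Appendix A.4)). *Suppose $d$ is a lift-off direction and $\beta\gamma<1$. Let $\Lambda=(1+\beta)/(1-\beta\gamma)$. Then there is no IWC, and for all $v_0,v_0'$ and $a,\tau\geq 0$,*
$$\omega(a)\le(\Lambda+1)a,\qquad \Delta(v_0,\tau)\le2(\Lambda+1)\tau,\qquad d_H(\mathcal O(v_0),\mathcal O(v_0'))\le\Lambda^2|v_0-v_0'| .$$

The proof lets a perturbed impact copy a given one, omitting only the impulses it is forbidden to apply. The omitted impulses behave like a small impact of their own.

Since $\beta\le\max_i\|T_i\|$ and $\gamma\le1$, the condition holds for sufficiently small friction. Every pointed frictionless system satisfies it with $\Lambda=1$.

It also holds for the rocking block of Halm and Posa, which has unit mass, width $1$, height $2$, and friction coefficient $1$. There $|N_i|^2=8/5$, $|T_i|^2=17/5$, $|T_iN_i|=6/5$, and $d$ is vertical translation. This gives $\beta^2=5/2$ and $\gamma^2=3/8$, so $(\beta\gamma)^2=15/16$.

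## 4 Certified Set Approximation

### 4.1 Algorithm Construction

Given a rational $\delta\in(0,1]$, set
$$h=\frac{\delta^2}{400L^4m},\qquad \Gamma=v_0+\frac{h^2}{n}\mathbb Z^n,\qquad \hat f_i(p)=N_i-\frac{T_i^TT_ip}{\max(|T_ip|,h)} .$$
A *step at contact $i$* moves $p\in\Gamma$ to a chosen point of $\Gamma$ within $h^2$ of $p+h\hat f_i(p)$.

At *level $\tau$*, this step is allowed if $N_i\cdot p\le\tau$ and forbidden if $N_i\cdot p>\tau+h$. Either decision may be made in between, so finite precision suffices. Let $G_\tau=G_\tau(v_0)$ be the set of points reached from $v_0$ in at most $4/h$ allowed steps.

**Algorithm 1.**

1. Compute $G_\delta$ and $G_{-\delta}$ by breadth-first search.
2. Form $P_\delta\subseteq G_\delta$. Keep every point with $\min_iN_i\cdot p\ge-L\delta$, and none with $\min_iN_i\cdot p<-2L\delta$.
3. Return $P_\delta$ and the gap $g_\delta=\max_{p\in G_\delta}\operatorname{dist}(p,G_{-\delta})$.

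All visited points lie within $8L$ of $v_0$, so there are at most $(1+16Ln/h^2)^n$ of them. For fixed $n$, the number of operations is polynomial in $m$, $L$ and $1/\delta$.

### 4.2 Properties

**Lemma 3** (Sandwich (Appendix B.2)). *For every $\tau$,*
$$G_\tau\subseteq\mathcal R_{\tau+\delta}+\delta B,\qquad \mathcal R_\tau\subseteq G_{\tau+\delta}+\delta B .$$

**Theorem 3** (Certified Error (Appendix B.3)). *For every pointed system and every $v_0\in B$, we have $\mathcal O(v_0)\subseteq P_\delta+\delta B$, and $d_H(P_\delta,\mathcal O(v_0))\to0$ as $\delta\downarrow0$. Moreover,*
$$d_H(P_\delta,\mathcal O(v_0))\le g_\delta+\delta+\omega\big(L(g_\delta+3\delta)\big),\qquad g_\delta\le2\delta+\Delta(v_0,2\delta). \tag{5}$$

Convergence alone does not tell us when to stop. The first bound in (5) does, provided that it tends to zero.

**Theorem 4** (Computability (Appendix B.4)). *Fix a system with a lift-off direction and no IWC. There is an algorithm, with inputs $v_0\in B$ and $\varepsilon>0$, that has the following properties.*

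1. *Whenever it stops, it returns a finite set within Hausdorff distance $\varepsilon$ of $\mathcal O(v_0)$.*
2. *It stops for every $\varepsilon$ at every regular $v_0$, and hence at almost every $v_0$.*
3. *If the system is planar, its running time is polynomial in $1/\varepsilon$ at almost every $v_0$.*
4. *If $\beta\gamma<1$, its running time is polynomial in $1/\varepsilon$ uniformly over all $v_0\in B$.*

The degrees of these polynomials depend on $n$. In part 3, the coefficients depend on $v_0$.

### 4.3 Convergence of the LCP Scheme

For a planar system, one step of the Halm–Posa scheme chooses $\bar\lambda\in[0,h]^m$ and finds
$$v'=v+\sum_i\lambda_if_i,\qquad f_i\in F_i(v'),\qquad 0\le\lambda\le\bar\lambda .$$
It requires $N_i\cdot v'\le0$ if $\lambda_i>0$, and $N_i\cdot v'\ge0$ if $\lambda_i<\bar\lambda_i$. They prove that a step always exists and that $|v'|\le|v|$. Let $\mathcal V_h(v_0)$ be the set reached in finitely many steps.

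**Corollary 1** (Consistency (Appendix B.5)). *If a planar system has no IWC and $v_0\in B$ is regular, then $\mathcal V_h(v_0)\cap\mathcal C\to\mathcal O(v_0)$ in Hausdorff distance as $h\downarrow0$.*

## 5 Uncomputable Impacts

We now drop the normalizations of Section 2.2. A system is specified by a constant mass matrix and a constant contact Jacobian $J$.

**Theorem 5** (Universality (Appendix C.4)). *Let $K\subseteq[0,1]^k$ be effectively closed, and let $\mu>0$ be rational. There is a rational, pointed, planar system with all friction coefficients equal to $\mu$, and a set $U$ of pre-impact velocities, of each of the following kinds:*

- *(a) $J$ is invertible, and $U$ is non-empty and open;*
- *(b) $J$ is invertible, there is no IWC, and $U$ consists of one rational velocity;*
- *(c) there is no IWC, and $U$ is non-empty and open.*

*In each case there are rational linear forms $\ell,\ell_\star,\ell_0,\dots,\ell_k$ and an integer $X$ such that, for every $v_0\in U$,*
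$$K=\left\{\frac{(\ell_1(w),\dots,\ell_k(w))}{\ell_0(w)} : w\in\mathcal O(v_0)-v_0,\ \ell_0(w)>0,\ \ell_\star(w)>0,\ \ell(w)<X\right\}. \tag{6}$$
*Each point of $K$ is attained with $\ell_0=\ell_\star=1$ and $\ell\le X-1$, by a path that meets $\mathcal C$ only at its end.*

**Corollary 2** (Uncomputability (Appendix C.5)). *For one fixed system of each kind, $\mathcal O(v_0)$ is not computable for any rational $v_0\in U$. For kinds (a) and (c), it also fails to be computable from $v_0$ for almost every $v_0\in U$. Both statements also hold for randomized algorithms that need only succeed with probability $2/3$ for each $\varepsilon$.*

Kinds (a) and (b) have lift-off directions. Kind (a) therefore shows that Theorem 4 needs the absence of IWCs, kind (b) that it needs an exceptional set, and kind (c) that it needs the lift-off direction.

The construction has two parts. We first express $K$ through monotone quantities subject to linear tests. We then enforce those tests with friction.

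### 5.1 Rule Systems

A *rule system* has a finite set $R$ of rules and a finite set $\mathcal T$ of tests. Test $j$ belongs to a rule $r(j)$ and is given by a rational linear form $\eta_j$ on $\mathbb R^R$. A *run* is a non-decreasing Lipschitz function $\rho$ from a compact interval to $\mathbb R^R$, with $\rho(0)=0$, such that
$$\dot\rho_{r(j)}>0\ \Longrightarrow\ \eta_j(\rho)\ge0\qquad\text{for all } j .$$

**Lemma 4** (Encoding (Appendix C.1)). *For each effectively closed $K\subseteq[0,1]^k$, there are a rule system with distinguished rules $\star,0,\dots,k$ and a constant $X_0$ such that:*

1. *every run that ends with $\rho_0,\rho_\star>0$ ends with $(\rho_1,\dots,\rho_k)/\rho_0\in K$;*
2. *for each $\kappa\in K$, some run ends with $\rho_0=\rho_\star=1$, $(\rho_1,\dots,\rho_k)=\kappa$ and $|\rho|_1\le X_0$.*

### 5.2 Mechanical Construction

We take $\mu=1$. Dividing the tangential Jacobians by $\mu$ gives the general case.

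Let $u_i,t_i$ be the normal and tangential velocities of contact $i$, and let $x_i,y_i$ be the corresponding impulses. A superscript $0$ marks an initial value. Admissibility reads
$$\dot x_i\ge0,\qquad \dot x_i=0\ \text{ where } u_i>0,\qquad \dot y_i\in-\dot x_i\operatorname{Unit}(t_i).$$

A *belt* is a contact whose tangential velocity starts very negative. It satisfies $y_i=x_i$ for as long as it keeps sliding. Belts let us build non-symmetric couplings from symmetric inertia. Let $\mathcal B$ be the set of belts. Let $\sigma$ and $\pi$ collect the velocities and impulses of all other contacts.

**Lemma 5** (Belts (Appendix C.2)). *Let $V\succ0$ and $C,E,H$ be rational matrices of compatible sizes. There is a rational system with $J=I$ in which, whenever $y_{\mathcal B}=x_{\mathcal B}$,*
$$\sigma-\sigma^0=V\pi+Cx_{\mathcal B},\qquad u_{\mathcal B}-u_{\mathcal B}^0=E\pi+Hx_{\mathcal B}.$$
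*For any rational $Z$, there is also a rational system with velocity coordinates $(\sigma,t_{\mathcal B})$ in which the first equation holds whenever $y_{\mathcal B}=x_{\mathcal B}$, and $u_{\mathcal B}=Z\sigma$ identically.*

We use one belt for each rule $r$, and one ordinary contact, called a *sensor*, for each test $j$. They will obey
$$\begin{aligned}
u_j&=u_j^0+x_j-x_{r(j)}-Y,\\
t_j&=t_j^0+y_j+x_{r(j)}+\eta_j(x_R)-Y,\\
u_r&=g_r-\textstyle\sum_ju_j .
\end{aligned}\tag{7}$$
The Lipschitz functions $Y$ and $g_r$ differ among the three kinds of system.

The quantity $D=\sum_j(x_j+y_j)$ is a sum of non-decreasing terms. It increases whenever a sensor fires with negative tangential velocity, so it records failed tests.

**Lemma 6** (Locking (Appendix C.3)). *Let an admissible path obey (7), with $u_j^0,t_j^0\le0$. Suppose that:*

- *each $g_r$ is non-negative, and $\dot D=0$ a.e. on $\{g_r=0\}$;*
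- *$Y$ starts at $0$, is non-decreasing, and is constant after the first zero of any $g_r$.*

*Then $x_R$ is a run.*

## 6 Conclusion

The outcome set of a simultaneous inelastic impact with a pointed friction cone can always be approached from outside. Given a lift-off direction and no impact without collision, the remaining error can be certified at almost every velocity. Without any one of these restrictions, the error need not admit a computable bound that tends to zero.

Two limitations remain. Algorithm 1 is exponential in the number of degrees of freedom, and we have not tested it numerically. The systems of Theorem 5 need exactly tuned inertias and Jacobians, and they rely on contacts firing at zero normal velocity, as the model permits. We do not know whether a few free bodies can behave in the same way.

## Appendix A: Regularity Proofs

### A.1 Proof of Lemma 1

Let $e_i$ denote the coordinate vectors of $\mathbb R^m$. The paths in question are the solutions of
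$$(\dot x,\dot v)\in\operatorname{co}\Big(\{0\}\cup\bigcup_{i:\,N_i\cdot v\le\tau}\{e_i\}\times F_i(v)\Big),\qquad\dot\tau=0 .$$
The right-hand side is bounded and convex-valued, and has closed graph in $(v,\tau)$. Apply the Arzelà–Ascoli theorem and closure under uniform limits. ∎

### A.2 Proof of Lemma 2

If $\omega(a)\not\to0$, Lemma 1 produces a non-constant admissible path that starts in $\mathcal C$. This is an IWC.

Now suppose the system is planar and $\omega(a)/a$ is unbounded. After scaling, there are admissible paths $v^j$ of total impulse $1$ with $\liminf_jN_i\cdot v^j(0)\ge0$ for all $i$. Their initial velocities may be unbounded.

Pass to a subsequence on which each of the $2m$ scalar forms $N_i,T_i$, evaluated at $v^j(0)$, either converges or tends to $\pm\infty$. Write $v^j(0)=b^j+c^j$, with $c^j$ in the common kernel of the convergent forms and $b^j$ orthogonal to that kernel. Then $b^j$ converges, and the paths $v^j-c^j$ are uniformly bounded.

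Fix a large index $k$. For $j\ge k$, each divergent form has its limiting sign along both $v^j$ and $v^j-c^j+c^k$. Each convergent form takes the same values along the two paths. Planar admissibility depends only on the signs of these forms, so the translated paths are admissible. Their initial velocities converge to a point of $\mathcal C$. Lemma 1 then gives an IWC of impulse $1$, a contradiction. ∎

### A.3 Proof of Theorem 1

Fix $w$. The sets $A_\theta=\mathcal R_\theta(w)$ increase with $\theta$ and lie in $w+4LB$. By (4),
$$\Delta(w-\theta d,\tau)=d_H(A_{\theta+\tau},A_{\theta-\tau}).$$

Consider intervals $[\theta-\tau,\theta+\tau]$ with disjoint interiors, on each of which this distance exceeds $\varepsilon$. Each interval supplies a point of $A_{\theta+\tau}$ more than $\varepsilon$ from $A_{\theta-\tau}$. That point is therefore more than $\varepsilon$ from the points supplied by all earlier intervals. By comparing volumes, there are at most $(1+8L/\varepsilon)^n\le(9L/\varepsilon)^n$ intervals.

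Hence only finitely many $\theta$ satisfy $\lim_{\tau\downarrow0}\Delta(w-\theta d,\tau)>\varepsilon$. This proves countability.

For fixed $\tau$, each coset of $2\tau\mathbb Z$ contains at most $(9L/\varepsilon)^n$ values of $\theta$ with $\Delta(w-\theta d,\tau)>\varepsilon$. These values thus have measure at most $2\tau(9L/\varepsilon)^n$. The function $\Delta(\cdot,\tau)$ is Borel, because $\mathcal R_{\pm\tau}$ is compact-valued and upper semi-continuous by Lemma 1.

Finally, integrate over $w$ in the unit ball of $d^\perp$. The double cone over this ball lies in $B$, so its $(n-1)$-volume is at most $\frac n2\operatorname{vol}(B)$. This gives the stated probability. ∎

### A.4 Proof of Theorem 2

*Tracking estimate.* Let $(x,v)$ be admissible. Let $(x',v')$ be a path with $\dot x'\le\dot x$, and with $N_i\cdot v'\ge0$ wherever $\dot x_i'<\dot x_i$. Put $e=v-v'$ and $\xi=x-x'$. We claim that
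$$|e|\le\Lambda|e(0)|. \tag{8}$$

For suitable $f_i\in F_i(v)$ and $f_i'\in F_i(v')$,
$$\dot e=\sum_i\dot\xi_if_i+\sum_i\dot x_i'(f_i-f_i').$$
Where $\dot\xi_i>0$ we have $N_i\cdot v\le0\le N_i\cdot v'$, so $N_i\cdot e\le0$. Together with (2), this gives $e\cdot\dot e\le\beta|e||\dot\xi|_1$. Hence
$$|e|\le|e(0)|+\beta|\xi|_1 .$$
Since $d\cdot f=1$ on every $F_i(0)$, we also have $|\xi|_1=d\cdot(e-e(0))$. Wherever $\dot\xi\ne0$, it follows that
$$|\xi|_1\le\gamma|e|+|e(0)|\le(1+\gamma)|e(0)|+\beta\gamma|\xi|_1 .$$
By the barrier principle, $|\xi|_1\le(1+\gamma)|e(0)|/(1-\beta\gamma)$ throughout. Substituting this into the bound on $|e|$ proves (8).

*Small collisions.* If $\min_iN_i\cdot v(0)\ge-a$, apply (8) to the constant path $v'=v(0)+ad\in\mathcal C$. This gives $|v-v(0)|\le(\Lambda+1)a$. Taking $a=0$ and using (3) excludes IWCs.

*Reachable sets.* Let $\Theta(z)$ be $\{1\}$, $[0,1]$ or $\{0\}$ according as $z<0$, $z=0$ or $z>0$. Given an admissible path $(x,v)$ from $v_0$, solve
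$$(\dot x',\dot v')\in\sum_i\dot x_i(s)\,\{\theta(e_i,f):\theta\in\Theta(N_i\cdot v'),\ f\in F_i(v')\}$$
from $(0,v_0')$. The existence theorem of Section 2.1 applies. The solution is admissible, uses no more impulse than $x$, and satisfies the hypotheses of (8). Hence $\mathcal R_0$ is $\Lambda$-Lipschitz. The bound on $\Delta$ follows from (4).

*Outcomes.* If the given path ends at $w\in\mathcal C$, the new one ends at some $w'$ with $|w-w'|\le\Lambda|v_0-v_0'|$. Continue from $w'$ until $\mathcal C$ is reached. Apply (8) to this continuation and the constant path $w$. The resulting outcome is within $\Lambda^2|v_0-v_0'|$ of $w$. ∎

## Appendix B: Approximation Proofs

### B.1 Comparison Lemma

The following estimate is of a standard kind for monotone flows. Parameterize paths on $[0,4]$ by total impulse, and keep them constant after they end.

Call a Lipschitz pair $(x',p)$ on $[0,4]$ an *approximate path* if $x'(0)=0$, $\dot x'\ge0$, $|\dot x'|_1\le1$, and there are $f_i(s)\in F_i(0)$ with
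$$\Big|\dot p-\sum_i\dot x_i'f_i\Big|\le h,\qquad f_i\cdot p+\varphi_i(p)\le5L^2mh\quad\text{where }\dot x_i'>0 .$$

**Lemma 7.** *If a path $(x,v)$ and an approximate path $(x',p)$ have the same initial velocity and $|x-x'|_1\le2mh$ throughout, then*
$$|p-v|\le16L\sqrt{mh}=\frac{4\delta}{5L}.$$

*Proof.* Let $\psi_i=\varphi_i(p)-\varphi_i(v)$. Since $|\dot v|\le L$ and $|\dot p|\le2L$, we have
$$|p-v|\le12L,\qquad |\dot\psi_i|\le3L^2,\qquad |\psi_i|\le12L^2 .$$
By (1),
$$\dot v\cdot(v-p)\le\dot x\cdot\psi,\qquad \dot p\cdot(p-v)\le-\dot x'\cdot\psi+17L^2mh .$$
Add these inequalities, and integrate $(\dot x-\dot x')\cdot\psi$ by parts:
$$\tfrac12|p-v|^2\le2mh\,(12L^2+12L^2)+68L^2mh=116L^2mh .$$
Since $232<16^2$, the claim follows. ∎

### B.2 Proof of Lemma 3

Given steps at contacts $i_1,\dots,i_{\bar k}$, interpolate the grid points $p_k$ linearly, and set $\dot x'=e_{i_k}$ on $[(k-1)h,kh]$. This is an approximate path. Indeed, $\hat f_i(p)\cdot p+\varphi_i(p)\le h$, the function $p\mapsto f\cdot p+\varphi_i(p)$ is $2L$-Lipschitz for fixed $f\in F_i(0)$, and each step has length at most $2Lh$. We will also use $L^2mh\le\delta/20$.

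*First inclusion.* Suppose the steps are allowed at level $\tau$. Take an exact path with $x=x'$. By Lemma 7, its endpoint is within $\delta$ of $p_{\bar k}$. During step $k$,
$$N_{i_k}\cdot v\le\tau+h+2L^2h+\tfrac45\delta\le\tau+\delta .$$
The exact path is therefore $(\tau+\delta)$-admissible.

*Second inclusion.* Let $(x,v)$ be $\tau$-admissible with total impulse $S\le4$. List the first times at which a coordinate of $x$ reaches each positive multiple of $h$, breaking ties arbitrarily. This gives times $s_1\le\dots\le s_{\bar k}$ and contacts $i_1,\dots,i_{\bar k}$. Form the approximate path for these contacts.

By construction, $0\le x_i(s_k)-x_i'(kh)\le h$, and the difference is zero for $i=i_k$. Thus
$$kh\le s_k\le kh+(m-1)h,\qquad 0\le S-\bar kh\le mh .$$
For $s\in[(k-1)h,kh]$, both $x(s)$ and $x'(s)$ lie below $x(s_k)$ and have $\ell^1$ norm $s$. Their distance is therefore at most $2(s_k-s)\le2mh$. For $s\ge\bar kh$, comparison with $x(S)$ gives the same bound. Lemma 7 applies.

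Contact $i_k$ fires on a set of positive measure in every left neighborhood of $s_k$. Hence $N_{i_k}\cdot v(s_k)\le\tau$. Throughout step $k$, it follows that
$$N_{i_k}\cdot p\le\tau+L^2mh+\tfrac45\delta\le\tau+\delta . \tag{9}$$
Every step is allowed at level $\tau+\delta$, and the endpoints differ by at most $\delta$. ∎

### B.3 Proof of Theorem 3

By Lemma 3, each outcome is within $\delta$ of a point of $G_\delta$. Such a point is kept in $P_\delta$. Conversely, $P_\delta\subseteq\mathcal R_{2\delta}+\delta B$. By Lemma 1, every limit of points $p_\delta\in P_\delta$ with $\delta\to0$ lies in $\mathcal R_0\cap\mathcal C$. This proves convergence.

Let $p\in P_\delta$. Since $G_{-\delta}\subseteq\mathcal R_0+\delta B$, some $v\in\mathcal R_0$ satisfies $|v-p|\le g_\delta+\delta$. Then $|v|\le1$ and $\min_iN_i\cdot v\ge-L(g_\delta+3\delta)$. Continuing the impact from $v$ gives an outcome within $\omega(L(g_\delta+3\delta))$ of $v$. This proves the first bound in (5).

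The second bound follows from $G_\delta\subseteq\mathcal R_{2\delta}+\delta B$ and $\mathcal R_{-2\delta}\subseteq G_{-\delta}+\delta B$. ∎

### B.4 Proof of Theorem 4

We first construct a computable bound $\bar\omega\ge\omega$ that tends to zero. For $a>1/2$, take $\bar\omega(a)=2$.

For rational $0<a\le1/2$, use a fine lattice to find a finite set $Q$ with two properties:

- every $v$ in the definition of $\omega(a)$ is within $a$ of some $q\in Q$;
- every $q\in Q$ satisfies $|q|\le2$ and $\min_iN_i\cdot q\ge-3La$.

By (2), two paths with the same $x$ do not move apart. Lemma 3 with $\delta=a$ therefore gives, for $|v-q|\le a$,
$$\mathcal R_0(v)\subseteq\mathcal R_{La}(q)+aB\subseteq G_{(L+1)a}(q)+2aB .$$
We may thus take
$$\bar\omega(a)=3a+\max\{|p-q|:q\in Q,\ p\in G_{(L+1)a}(q)\}.$$
This tends to zero by Lemmas 3 and 1 and the absence of IWCs. In parts 3 and 4, we use instead the linear bound from Lemma 2 or Theorem 2, whose constant depends only on the system.

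Run Algorithm 1 for $\delta=2^{-1},2^{-2},\dots$. Evaluate the first bound in (5) with $\bar\omega$, rounding upward to accuracy $\delta$. Stop when it falls below $\varepsilon/2$, and round the output to rational points. Parts 1 and 2 follow from Theorems 3 and 1.

For part 3, apply Theorem 1 with $\tau=2^{-j}$ and tolerance $\tau^{1/(n+1)}$. The resulting probabilities are summable. By the Borel–Cantelli lemma, almost every $v_0$ has $\Delta(v_0,2^{-j})\le2^{-j/(n+1)}$ for all large $j$. The certified error is then $O(\delta^{1/(n+1)})$.

For part 4, Theorem 2 makes the certified error $O(\delta)$, uniformly in $v_0$. In both cases, the operation count of Section 4.1 completes the proof. ∎

### B.5 Proof of Corollary 1

Relate $h$ and $\delta$ as in Section 4.1. The bound (3) also holds for LCP steps. When parameterized by impulse, their linear interpolation is an approximate path, because each step has impulse at most $mh$. The first argument of Appendix B.2 gives
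$$\mathcal V_h(v)\subseteq\mathcal R_\delta(v)+\delta B\qquad(|v|\le1). \tag{10}$$
By Lemma 1, all limits of discrete outcomes lie in $\mathcal O(v_0)$.

Conversely, take a $(-\delta)$-admissible path and its contact sequence from Appendix B.2. Let $p_k$ minimize $\frac12|p-p_{k-1}|^2+h\varphi_{i_k}(p)$, so that $p_k\in p_{k-1}+hF_{i_k}(p_k)$. These points define an approximate path, and (9) gives $N_{i_k}\cdot p_k\le0$. Each step is thus an LCP step with $\bar\lambda=he_{i_k}$. Hence
$$\mathcal R_{-\delta}(v_0)\subseteq\mathcal V_h(v_0)+\delta B .$$

By regularity, each $w\in\mathcal O(v_0)$ is a limit of points $w_h\in\mathcal V_h(v_0)$. Continue from $w_h$ with $\bar\lambda=h\mathbf 1$. Each step either ends in $\mathcal C$ or uses impulse at least $h$, so the process terminates. By (10) and Lemma 1, its endpoints converge to $\mathcal R_0(w)=\{w\}$. Compactness of $\mathcal O(v_0)$ gives Hausdorff convergence.

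Rescaling the contacts replaces $[0,h]^m$ by a box with comparable sides. Since $\mathcal V_h$ increases with the box, the limit is unaffected. ∎

## Appendix C: Uncomputability Proofs

### C.1 Proof of Lemma 4

*A polyhedral relation.* We use the standard piecewise affine encoding of Turing machines (Moore, 1990; Koiran et al., 1994).

There is a machine that reads binary expansions of $\kappa_1,\dots,\kappa_k$ and halts exactly when $\kappa\notin K$. It halts once the closed dyadic box determined by the bits read so far lies in an enumerated ball.

Store its control state in one coordinate, with initial value $0$. Store each half of its binary work tape as $\sum_ja_j4^{-j}$, so that the leading digit is determined by disjoint closed intervals. Reading bit $b$ of an input is the move $\kappa_i\mapsto2\kappa_i-b$, permitted when the result lies in $[0,1]$. Each instruction is then an affine map on a closed box, and halting states have no instruction.

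We obtain finitely many rational polytopes $\Pi_e\subseteq[0,1]^\nu\times[0,1]^\nu$ with the following property. A point $\kappa$ lies in $K$ exactly when there is an infinite *chain* $z_0=(\kappa,0),z_1,\dots$ with every $(z_j,z_{j+1})\in\bigcup_e\Pi_e$.

To fit a chain into a finite run, we shrink each step, as is done for hybrid automata by Brihaye et al. (2011). Define the rational polyhedral cones
$$\hat\Pi_e=\{(c(1,z),\tfrac c2(1,z')):c\ge0,\ (z,z')\in\Pi_e\}.$$

*The rules.* Form a directed graph with vertices $\mathsf{in}$, $\mathsf v_0$, $\mathsf v_1$, and $(b,e)$ for $b\in\{0,1\}$. Its edges are
$$\mathsf{in}\to\mathsf v_1,\qquad \mathsf v_b\to(b,e),\qquad (b,e)\to\mathsf v_{1-b}.$$
It has no loops or two-cycles. In addition to $\star,0,\dots,k$, introduce a rule for each edge. Define a *token*, indexed by vertices, by
$$q=\rho_0e_{\mathsf{in}}+\sum_{a\to a'}\rho_{aa'}\left(\tfrac12e_{a'}-e_a\right).$$

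There are two registers $Z^0,Z^1\in\mathbb R^{1+\nu}$. Vertices $\mathsf{in}$ and $\mathsf v_0$ may write $Z^0$, and vertex $\mathsf v_1$ may write $Z^1$. For each of these vertices and each coordinate, introduce one *write rule* that increases the coordinate and one that decreases it. The token and the registers are linear functions of $\rho$.

The tests are listed below. An equality stands for two inequalities.

| Rule | Tests |
|---|---|
| $0,\dots,k$ | $\rho_\star+\sum\rho_{aa'}\le0$ |
| write rule at $a$ | $q$ vanishes outside $\{a\}$ |
| edge $a\to a'$ | $q_a\ge0$, and $q$ vanishes outside $\{a,a'\}$ |
| edge $\mathsf{in}\to\mathsf v_1$, additionally | $Z^0=(\rho_0,\rho_1,\dots,\rho_k,0)$ |
| edge $\mathsf v_b\to(b,e)$, additionally | $(Z^{1-b},Z^b)\in\hat\Pi_e$ |
| $\star$ | $q=0$ |

*Part 2.* Fire rules $0,\dots,k$ by the amounts $(1,\kappa)$. Follow an infinite chain, writing $2^{-j}(1,z_j)$ into alternate registers and moving the token along the matching edges. The amounts fired decay geometrically, uniformly in $\kappa$. In the limit $q=0$, and we fire $\star$ by one unit.

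*Part 1.* The barrier principle gives $q\ge0$. Let $s_0$ be the last time at which $\rho_\star+\sum\rho_{aa'}=0$. From then on, $\rho_0,\dots,\rho_k$ are constant. We have $q(s_0)=\rho_0e_{\mathsf{in}}\ne0$. Because $\star$ fires, $q$ vanishes at some later time.

Suppose $q(s')=ce_a$ with $c>0$, where $s'\ge s_0$ precedes that later zero. Let $s''$ be the first subsequent time with $q_a=0$. On $[s',s'')$, only edges incident to $a$ can fire.

The token at an in-neighbor of $a$ starts at zero and cannot increase, since there are no two-cycles. As $q\ge0$, no incoming edge fires. For distinct out-neighbors $a',a''$, the tests give $\frac{d}{ds}(q_{a'}q_{a''})=0$. Exactly one edge $a\to a'$ therefore fires, and $q(s'')=\frac c2e_{a'}$.

On this interval, the only write rules that can fire are those at $a$. They stop once $q_{a'}>0$. Hence the registers at time $s''$ satisfy the test of the edge.

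The token has not vanished, so this argument repeats indefinitely. The successive register values are $2^{-j}\rho_0(1,z_j)$, where $(z_j)$ is an infinite chain starting from $((\rho_1,\dots,\rho_k)/\rho_0,\,0)$. Thus $(\rho_1,\dots,\rho_k)/\rho_0\in K$. ∎

### C.2 Proof of Lemma 5

For any $W_0\succ0$ and any $Q$, the matrix
$$W=\begin{bmatrix}W_0&Q\\Q^T&I+Q^TW_0^{-1}Q\end{bmatrix}$$
is positive definite. We use it as the inverse mass matrix, with the second block acting on $t_{\mathcal B}$.

For the first claim, the velocity is $(\sigma,u_{\mathcal B},t_{\mathcal B})$ and the generalized impulse is $(\pi,x_{\mathcal B},y_{\mathcal B})$. Take
$$W_0=\begin{bmatrix}V&E^T\\E&I+EV^{-1}E^T\end{bmatrix},\qquad Q=\begin{bmatrix}C\\H\end{bmatrix}-W_0\begin{bmatrix}0\\I\end{bmatrix}.$$

For the second claim, the generalized impulse is $(\pi+Z^Tx_{\mathcal B},\,y_{\mathcal B})$. Take $W_0=V$ and $Q=C-VZ^T$.

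In both cases, substituting $y_{\mathcal B}=x_{\mathcal B}$ gives the stated equations. ∎

### C.3 Proof of Lemma 6

Where $u_j>0$, sensor $j$ does not fire, so $\dot u_j\le0$. Thus $u_j\le0$ throughout. By (7), rule contact $r$ can fire only where $g_r=0$ and every $u_j=0$.

Let $s_0$ be the last time with $x_R=0$. We may assume that it is not the final time. By continuity, every $u_j$ and some $g_r$ vanish at $s_0$. Hence $Y$ is constant afterwards.

Before $s_0$, we have $\dot t_j=\dot y_j-\dot Y\le0$ wherever $t_j>0$. Thus $t_j(s_0)\le0$.

After $s_0$, no rule contact fires where $u_j<0$, so $\dot u_j\ge0$ there. The barrier principle gives $u_j\equiv0$, and hence $\dot x_j=\dot x_{r(j)}$. Where this rate is positive, $\dot D=0$, which forces $\dot y_j=-\dot x_j$. Where it is zero, $\dot y_j=0$. Therefore
$$t_j=t_j(s_0)+\eta_j(x_R)\le\eta_j(x_R).$$

Finally, $\dot x_{r(j)}>0$ implies $\dot y_j<0$. Coulomb's law then requires $t_j\ge0$, so $\eta_j(x_R)\ge0$. ∎

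### C.4 Proof of Theorem 5

Use the rule system of Lemma 4, and realize the equations below by Lemma 5. For now, assume that all belts keep sliding.

Call a state *ready* if $x_R=0$ and all $u_j$, $t_j$, $g_r$ vanish. From a ready state, any run $\rho$ can be executed by setting
$$x_R=\rho,\qquad \dot x_j=-\dot y_j=\dot\rho_{r(j)},$$
with all other contacts idle. In each system below, this keeps $D$, $Y$ and $g_r$ constant. Thus $u_j=u_r=0$ and $t_j=\eta_j(\rho)$, and the path is admissible.

**Kind (a).** Add a belt $\bar r$ for each rule, and one further belt $\mathsf f$. Set $Y=0$ and
$$g_r=g_r^0-x_{\bar r}-D,\qquad u_{\bar r}=u_{\bar r}^0+x_{\bar r}+x_{\mathsf f},\qquad u_{\mathsf f}=u_{\mathsf f}^0+x_{\mathsf f},$$
where $g_r^0=u_r^0+\sum_ju_j^0$. The first part of Lemma 5 applies with $V=I$. Require
$$u_j^0<t_j^0<0,\qquad \sum_j(|u_j^0|+|t_j^0|)<g_r^0<-u_{\bar r}^0<-u_{\mathsf f}^0 .$$

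On a path that ends in $\mathcal C$, the final value of $g_r=u_r+\sum_ju_j$ is non-negative. Since $g_r$ is non-increasing, it is non-negative throughout. On its zero set, $\dot x_{\bar r}+\dot D=0$, so $\dot D=0$. Lemma 6 applies.

Conversely, fire each sensor until $u_j=0$. Friction brings $t_j$ to zero on the way and holds it there. At that point $D=\sum_j(|u_j^0|+|t_j^0|)$. Next fire each $\bar r$ until $g_r=0$, which gives a ready state. Execute any run, and then fire $\mathsf f$ until $u_{\mathsf f}=0$. This path enters $\mathcal C$ exactly at its end.

**Base system for kind (b).** Set $Y=0$ and $g_r=D$, with $u_j^0=t_j^0=u_r^0=0$. The first part of Lemma 5 applies with $V=I$. The initial state is ready, and Lemma 6 applies to every admissible path.

**Base system for kind (c).** Add an ordinary contact $\mathsf a$, and set
$$Y=-y_{\mathsf a},\qquad u_{\mathsf a}=u_{\mathsf a}^0+x_{\mathsf a},\qquad t_{\mathsf a}=t_{\mathsf a}^0+D+(2|\mathcal T|+1)y_{\mathsf a},\qquad g_r=t_{\mathsf a}-u_{\mathsf a}.$$
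The resulting matrix $V$ is symmetric. It is positive definite, because eliminating its identity block leaves the Schur complement $1$. Each $u_r$ is a fixed linear form in $\sigma$, so the second part of Lemma 5 applies. Require
$$u_j^0<t_j^0<0<t_{\mathsf a}^0,\qquad -u_{\mathsf a}^0>t_{\mathsf a}^0+\sum_j(|u_j^0|+|t_j^0|).$$

The barrier principle gives $u_{\mathsf a}\le0\le t_{\mathsf a}$, so $g_r\ge0$. We have $\dot y_{\mathsf a}\le0$: on $\{t_{\mathsf a}>0\}$ by Coulomb's law, and on $\{t_{\mathsf a}=0\}$ because $\dot t_{\mathsf a}=0$ and $\dot D\ge0$. At a zero of $g_r$, $u_{\mathsf a}=0$. Contact $\mathsf a$ never fires again, so from then on $Y$ is constant and $\dot g_r=\dot D$. Lemma 6 applies to every admissible path.

To reach a ready state, put
$$c_j=|u_j^0|-|t_j^0|,\qquad Y_1=t_{\mathsf a}^0+2\sum_j|t_j^0|,\qquad Y_2=\sum_jc_j .$$
Apply the following impulse increments in two stages, each at constant rates.

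| Stage | $x_j$ | $y_j$ | $x_{\mathsf a}$ | $y_{\mathsf a}$ |
|---|---|---|---|---|
| 1 | $Y_1-t_j^0$ | $Y_1-t_j^0$ | $Y_1$ | $-Y_1$ |
| 2 | $Y_2+c_j$ | $Y_2$ | $-u_{\mathsf a}^0-Y_1$ | $-Y_2$ |

In stage 1 these contacts slide, and their tangential velocities reach zero together. In stage 2 they stick, and their normal velocities reach zero. The friction bound at $\mathsf a$ holds because $Y_1+Y_2<-u_{\mathsf a}^0$.

**Removing IWCs in kinds (b) and (c).** For each base contact $i$, add a contact $i'$ with two new velocity coordinates $(u_{i'},t_{i'})$ and inverse inertia $\operatorname{diag}(1,A)$. Redefine the normal velocity of contact $i$ to be $u_i+t_{i'}$. The base coordinates respond to impulses as before, while
$$u_{i'}=u_{i'}^0+x_{i'},\qquad t_{i'}=t_{i'}^0+A(x_i+y_{i'}).$$

Whether or not the belts slide, there is a constant $c$ with $|u_i-u_i^0|\le c\max_lx_l$, where $l$ ranges over base contacts. Choose a rational $A>\max(c,1)$.

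On an admissible path that starts in $\mathcal C$, no $i'$ can fire. Any base contact with $x_i=\max_lx_l>0$ then has normal velocity at least $(A-c)x_i>0$, so it does not fire. By the barrier principle, $\max_lx_l$ stays zero. Hence there is no IWC.

The linear form $\ell=\sum_i(t_{i'}/A+2u_{i'})$ satisfies $|\dot x|_1\le\dot\ell\le3|\dot x|_1$ for all forces in the friction cones. The system is therefore pointed. In kind (b), $J$ remains invertible.

Take $0<t_{i'}^0<1$. Then $t_{i'}\ge0$ by the barrier principle. Every admissible path thus restricts to an admissible base path, and Lemma 6 still applies.

Conversely, a base path of bounded impulse lifts to the new system if each $u_{i'}^0$ is sufficiently negative:

1. Fire each $i'$ until $t_{i'}=0$.
2. Follow the base path with $\dot x_{i'}=-\dot y_{i'}=\dot x_i$.
3. Fire each $i'$, with no tangential impulse, until $u_{i'}=0$.

The base paths constructed above end with all normal velocities zero. Their lifts therefore enter $\mathcal C$ exactly at the end.

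**Choice of constants.** In kind (a), let $\ell$ be the total normal impulse. This is a linear form in the velocity jump, because $J=I$. In all three kinds, let $\ell_r$ be the tangential impulse $y_r$ of rule contact $r$. This is a component of the generalized impulse, so it is also a linear form in the velocity jump.

Restrict all initial coordinates other than $t_{\mathcal B}^0$ to a bounded open set satisfying the stated inequalities. In kind (b), use a single rational point instead. Choose $X$ so that the paths executing runs with $|\rho|_1\le X_0$ have $\ell\le X-1$. This choice does not involve $t_{\mathcal B}^0$.

Now take $t_{\mathcal B}^0$ so negative that no impulse with $|x|_1\le X$ can stop a belt, choosing it rational in kind (b). This defines $U$.

On any path counted in (6), the belts slide throughout. Hence $\ell_r=x_r$, and $x_R$ is a run. Part 1 of Lemma 4 gives one inclusion in (6). Part 2 and the paths constructed above give the other inclusion and the final claim. ∎

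### C.5 Proof of Corollary 2

Let $\mathcal H\subseteq\{1,2,\dots\}$ be the halting set. The set $K=\{0\}\cup\{2^{-j}:j\ge1,\ j\notin\mathcal H\}$ is effectively closed. Apply Theorem 5 to it.

Given $j$, let $\zeta=2^{-j}/20$. Approximate $\mathcal O(v_0)-v_0$ accurately enough that each form in (6) has error at most $\zeta$. Test whether some returned point satisfies
$$|\ell_0-1|\le\zeta,\qquad|\ell_\star-1|\le\zeta,\qquad|\ell_1-2^{-j}|\le\zeta,\qquad\ell\le X-1+\zeta .$$

If $j\notin\mathcal H$, such a point exists. Conversely, such a point yields a true outcome counted in (6), with $\ell_1/\ell_0\in(2^{-j-1},2^{-j+1})$. This forces $j\notin\mathcal H$.

An algorithm for $\mathcal O(v_0)$ would therefore decide $\mathcal H$ from $v_0$. A randomized algorithm would also do so: enumerate its coin sequences until one answer has probability greater than $1/2$.

This is impossible for rational $v_0$. It is also impossible for almost every $v_0$, because the oracles that compute a given non-computable set have measure zero (de Leeuw et al., 1956; Sacks, 1963). ∎
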